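# The Space Complexity of Episode Discovery over Event Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frequent episode discovery looks for small, partially ordered sets of events that recur in a long sequence. Existing streaming algorithms either count episodes named in advance or depend on assumptions about the data, and it has not been known how much memory discovery requires. We determine this amount up to logarithmic factors. Over sliding windows of at most $N$ events, a deterministic one-pass algorithm finds the top-$k$ episodes with $\ell$ nodes, to within frequency error $\epsilon N$, using $\tilde O(\epsilon^{-2\ell/(\ell+1)})$ memory. It handles arbitrary partial orders and assumes nothing about the stream. The exponent is optimal, even for $k=1$ and for randomized algorithms with any constant number of passes. It remains optimal when frequencies drift only a constant factor faster than a rate at which the problem is trivial. We also determine the memory needed for mining at a frequency threshold, in one pass and in several.

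## 1 Introduction

Episodes are a standard class of patterns for sequential data such as alarm logs and neuronal spike trains [2]. Classical algorithms discover them in several passes over stored data. Many such sources, however, produce streams that cannot be stored, and the user wants the episodes that were frequent in a recent window.

For single items, the cost of this task is well understood: about $1/\epsilon$ counters are necessary and sufficient for error $\epsilon N$ [5, 7, 8]. For episodes with $\ell$ nodes, as many as $\Theta(\epsilon^{-\ell})$ patterns can have frequency above $\epsilon N$, so keeping a counter for each is expensive. Sampling is difficult too. An occurrence can be arbitrarily long, and whether it is counted depends on the occurrences before it.

Patnaik, Ramakrishnan, Laxman and Chandramouli [1] formulated top-$k$ episode mining over a sliding window of batches and asked what must be retained from each batch. Their answer depends on two properties of the data: the maximum rate $\Delta$ at which frequencies change, and the separation of the top episodes from the rest. In this paper we settle the worst-case memory requirement, up to logarithmic factors, for every fixed $\ell\ge2$.

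- Top-$k$ mining takes $\epsilon^{-2\ell/(\ell+1)}$ memory. This is $\epsilon^{-4/3}$ for two nodes, $\epsilon^{-8/5}$ for the four-node episodes studied in [1], and always less than $\epsilon^{-2}$. One deterministic pass attains the bound, and neither randomization nor a constant number of extra passes improves it.
- Mining at threshold $\phi N$ in one pass takes $\min\{\phi/\epsilon^2,\epsilon^{-2\ell/(\ell+1)}\}$ memory. When the error is a constant fraction of the threshold, episodes therefore cost essentially no more memory than items.
- For windows of $m$ batches, nothing need be carried between batches if $\Delta\le\epsilon N/m^2$. The full top-$k$ lower bound already holds when $\Delta$ is a constant times larger.

The algorithm rests on a decomposition of episode frequency into zero-one terms, each determined by a stretch of the stream of logarithmic average length. The lower bound rests on streams in which the frequencies of all $\ell$-node episodes are controlled simultaneously.

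## 2 Preliminaries

An *event stream* is a sequence $\langle(e_1,\tau_1),(e_2,\tau_2),\ldots\rangle$ with event types $e_t$ in a finite alphabet $\mathcal E$ and nondecreasing time stamps $\tau_t$. We call $t$ the *position* of the event.

An *$\ell$-node episode* $\alpha$ consists of a partial order $<_\alpha$ on $\{1,\dots,\ell\}$, called its *shape*, and a labelling $g$ of the nodes by event types. Types may repeat. An *occurrence* is an injective map $h$ from nodes to positions such that $e_{h(i)}=g(i)$, and $\tau_{h(i)}<\tau_{h(j)}$ whenever $i<_\alpha j$. Its *span* is the smallest interval of positions containing its image.

**Definition 1 (Non-overlapped frequency [3]).** For an interval $I$ of positions, $f(\alpha,I)$ is the largest number of occurrences of $\alpha$ whose spans are pairwise disjoint and contained in $I$.

In [1], time is divided into *batches*, and the frequency over a window is the sum of the batch frequencies. This is Definition 1 with occurrences required to lie within one batch. We call it the *batchwise convention*. Our theorems hold both with and without it.

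Throughout, we fix $\ell\ge2$ and a nonempty set of permitted shapes, such as serial, parallel, or all partial orders. "Episode" means any labelling of a permitted shape. There are at most $2^{\ell^2}$ shapes. We omit $\alpha$ from the notation when it is clear.

**Lemma 1.** *If $I$ and $J$ are adjacent intervals, then*
$$f(I)+f(J)\le f(I\cup J)\le f(I)+f(J)+1.$$
*If type $a$ labels $r\ge1$ nodes of $\alpha$ and appears $n_a(I)$ times in $I$, then $f(I)\le n_a(I)/r$.*

*Proof.* Families of disjoint spans in $I$ and in $J$ can be combined. In a family of disjoint spans in $I\cup J$, at most one span meets both intervals. Finally, each occurrence uses $r$ events of type $a$. ∎

## 3 Problem Statement

A *window* $W$ is any interval within the most recent $N$ positions, and it may be chosen at query time. The last $m$ batches form a window if they hold at most $N$ events. Let $f_i$ be the $i$-th largest episode frequency in $W$, and let $0<\epsilon<1$.

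**Problem 1 (Top-$k$ mining).** List distinct episodes $\alpha_1,\dots,\alpha_k$ with $f(\alpha_i,W)\ge f_i-\epsilon N$ for every $i$.

If $f_k-f_{k+1}>\epsilon N$, such a list is exactly the top-$k$ set.

**Problem 2 (Threshold mining).** Given $\phi\in(\epsilon,1]$, report every episode with $f(\alpha,W)\ge\phi N$ and none with $f(\alpha,W)<(\phi-\epsilon)N$.

**Definition 2 (Maximum rate of change [1]).** A sequence of batches has rate of change at most $\Delta$ if the frequency of every episode differs by at most $\Delta$ between consecutive batches.

Upper bounds are stated in *words*, where a word holds one event or an $O(\log N)$-bit integer. They include all workspace. Output is write-only.

Lower bounds are stated in bits and charge only for memory carried from one batch to the next, including between passes. A $P$-pass algorithm reads one window $P$ times and then writes its output. A randomized algorithm must succeed with probability at least $2/3$ on each input. Constants in $O_\ell$ and $\Omega_\ell$ depend only on $\ell$, and $\log$ has base 2.

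## 4 Method

We begin with the reason that direct sampling is inadequate.

**Example 1.** The serial episode $A\to B$ has frequency $N/2$ in $(AB)^{N/2}$ and $N/4$ in $(AABB)^{N/4}$. The difference lies in the order of nearby events, which is lost when isolated events are sampled. We could instead cut the stream into pieces and sample whole pieces. But each cut can lose an occurrence, so the pieces must have length about $1/\epsilon$, and every sample then costs $1/\epsilon$ words.

Our remedy is to sample the losses caused by the cuts, at all scales.

### 4.1 Local Credits

Fix a power of two $b$, and call the intervals $(ib,(i+1)b]$ *blocks*. An interval is *dyadic* if it has the form $(i2^j,(i+1)2^j]$. Every position $t$ is the last position of the left half of exactly one dyadic interval $J_t$, which we call its *context*. If $b\nmid t$, then $J_t$ lies in the block of $t$.

**Definition 3 (Credit).** Let $J_t^-$ and $J_t^+$ be the two halves of $J_t$. For $b\nmid t$, put
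$$c_t(\alpha)=f(\alpha,J_t)-f(\alpha,J_t^-)-f(\alpha,J_t^+).$$
For $b\mid t$, put $c_t(\alpha)=0$. For a set $X$ of positions, write $c(\alpha,X)=\sum_{t\in X}c_t(\alpha)$.

By Lemma 1, every credit is 0 or 1. The events in $J_t$ determine $c_t(\alpha)$ for all episodes at once. The contexts of the first $b-1$ positions of a block have total length only $b\log b$.

**Lemma 2.** *For every episode and interval $I$,*
$$|f(I)-c(I)|\le |I|/b+2\log b.$$
*If $I$ is a union of blocks, then $c(I)\le f(I)$.*

*Proof.* Let $J$ be dyadic with $|J|\le b$. As $t$ runs over all positions of $J$ except the last, $J_t$ runs over the dyadic subintervals of $J$ of length at least 2. A single position has frequency zero, since $\ell\ge 2$. Hence these credits telescope to $f(J)$, and $f(J)\le c(J)\le f(J)+1$.

Partition $I$ into maximal dyadic intervals of length at most $b$. There are at most $|I|/b$ of length $b$ and at most two of each shorter length, so their number is $r\le |I|/b+2\log b$. Let $\Sigma$ be the sum of their frequencies. By Lemma 1 and the preceding paragraph, both $f(I)$ and $c(I)$ lie in $[\Sigma,\Sigma+r]$.

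If all the parts are blocks, their last positions have credit zero, so $c(I)=\Sigma\le f(I)$. ∎

### 4.2 Deterministic Sampling of Credits

Credits are additive, so they can be sampled. We do this by repeated halving, following [11, 12, 13]. The *size* of a set of positions is the total length of their contexts. Put
$$n=\lceil\log N\rceil,\qquad L=\ln\big(2^{\ell^2+1}N^{\ell+2}\big).$$

**Lemma 3.** *Let $X$ be a set of positions whose contexts lie in an interval of length at most $N$. Let $1/\lambda$ be an integer in $[2,N]$. From these contexts one can compute a subset $X'\subseteq X$ of at most half the size such that, for every episode and interval $I$,*
$$|2c(X'\cap I)-c(X\cap I)|\le\lambda\, c(X\cap I)+L/\lambda .$$
*The computation uses $O(|X|+\ell^2)$ additional words.*

*Proof.* An episode with a nonzero credit in $X$ uses only types present in the contexts. There are at most $2^{\ell^2}N^\ell$ episodes over those types, and at most $N^2$ distinct nonempty sets $X\cap I$. Summing over these episodes and sets, define
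$$\Phi(\chi)=\sum_{\alpha,\ X\cap I}\ \sum_{\sigma=\pm1}\ \prod_{t\in X\cap I}\big(1+\sigma\lambda\chi_tc_t(\alpha)\big).$$
We have $\Phi(0)\le e^L$, and $\Phi$ is affine in each $\chi_t$. We can therefore change the coordinates from 0 to $\pm1$, one at a time, without increasing $\Phi$.

At the end every product is positive, and hence at most $e^L$. Since $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$, it follows that
$$\Big|\sum_{t\in X\cap I}\chi_tc_t\Big|\le\lambda\,c(X\cap I)+L/\lambda.$$
Let $X'$ be the sign class of smaller size. The left side equals $|2c(X'\cap I)-c(X\cap I)|$.

We evaluate $\Phi$ term by term. The number $\lambda^{-|X|}\Phi$ is an integer that fits in $O(|X|+\ell^2)$ words. A frequency within a stored context is computed by repeatedly selecting the occurrence that ends first. ∎

Given accuracy parameters $\eta,\xi\in(0,1]$, set $1/\lambda=\lceil2n/\eta\rceil$. Let $b$ be the least power of two that is at least $nL/(\lambda\xi)$. Then
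$$b=O\big(n^2L/(\eta\xi)\big),\qquad \xi b\ge1. \tag{1}$$
If $N\le bn$, we simply store the last $N$ events. Assume from now on that $N>bn$. Then $1/\lambda\le b<N$ and $\log b\le n<N/b$.

Let $H<n$ be the largest integer with $2^Hb\le N$. For $0\le h\le H$, a *segment of level $h$* is a dyadic interval of length $2^hb$. Each segment $U$ has a sample $X_U$:

- At level 0, $X_U$ contains all positions of $U$ except the last.
- At higher levels, $X_U$ is obtained by applying Lemma 3 to the union of the samples of the two halves of $U$.

Every sample has size at most $b\log b\le bn$. For an interval $I\subseteq U$, define $\hat c_U(I)=2^hc(X_U\cap I)$.

**Lemma 4.** *For every episode, segment $U$ and interval $I\subseteq U$,*
$$|\hat c_U(I)-c(I)|\le\eta\,c(I)+\xi|U|.$$

*Proof.* We show by induction that the error at level $h$ is at most
$$\big((1+\lambda)^h-1\big)c(I)+h(1+\lambda)^h\frac{L|U|}{2\lambda b}. \tag{2}$$
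Level 0 is exact. At level $h\ge1$, let $c'$ be the sum of the estimates supplied by the two halves. Lemma 3 gives $|\hat c_U(I)-c'|\le\lambda c'+2^{h-1}L/\lambda$. Hence
$$|\hat c_U(I)-c(I)|\le(1+\lambda)|c'-c(I)|+\lambda c(I)+\frac{L|U|}{2\lambda b}.$$
Substituting the inductive bounds for the two halves proves (2). Finally, $(1+\lambda)^h\le e^{\eta/2}\le1+\eta\le2$ and $hL/(\lambda b)\le\xi$. ∎

### 4.3 Checkpoints for Very Frequent Episodes

The error in Lemma 4 grows with the frequency. However, few episodes are very frequent. For each of these we record the positions at which its count passes regularly spaced values, and we use the sample only between those positions.

For this subsection, take $p\in[\epsilon,1]$ and set
$$\xi=\frac{\epsilon}{40n},\qquad\eta=\frac{\xi}{p}. \tag{3}$$
For a segment $U=(t_0,t_*]$, let $F_U(t)=c((t_0,t])$. We define an estimate $\hat F_U$ recursively, with $\hat F_U(t_0)=0$. At level 0, the sample gives $F_U$ exactly, and we take $\hat F_U=F_U$.

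At a higher level, let $U_1,U_2$ be the halves of $U$. Put
$$G(t)=\begin{cases}\hat F_{U_1}(t),&t\in U_1,\\ \hat F_{U_1}(\max U_1)+\hat F_{U_2}(t),&t\in U_2.\end{cases}$$

**Definition 4 (Checkpoint).** Let $\theta=p|U|$. For $i\ge1$, the $i$-th *checkpoint* of an episode in $U$ is the least $t_i\in U$ with $G(t_i)\ge i\theta$, if one exists.

For $t\in U$, take the largest $i\ge0$ with $t_i\le t$, and set
$$\hat F_U(t)=i\theta+\hat c_U((t_i,t]).$$
The *summary* of $U$ consists of its sample, with contexts, and all checkpoints of all episodes. It determines $\hat F_U$ without the summaries of the halves.

**Lemma 5.** *If $U$ has level $h$, then $|\hat F_U(t)-F_U(t)|\le4h\xi|U|$ for every episode and every $t\in U$. The total number of checkpoints in $U$ is at most $2^{\ell^2}(2/p)^\ell$.*

*Proof.* We use induction on $h$, the case $h=0$ being immediate. Write $F=F_U$. The inductive hypothesis gives $|G-F|\le E$, where $E=4(h-1)\xi|U|\le\theta/2$.

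The function $F$ increases in steps of at most 1. By the minimality of $t_i$,
$$i\theta-E\le F(t_i)\le i\theta+E+1. \tag{4}$$
This also holds for $i=0$.

Let $i$ be the index used to define $\hat F_U(t)$. Then $G(t)<(i+1)\theta$, since otherwise $t_{i+1}\le t$. Consequently
$$c((t_i,t])=F(t)-F(t_i)\le\theta+2E\le2\theta.$$
By (4) and Lemma 4, the error of $\hat F_U(t)$ is at most
$$E+1+2\eta\theta+\xi|U|=E+1+3\xi|U|\le4h\xi|U|.$$

Now suppose an episode has $i\ge1$ checkpoints. By (4), $c(U)\ge i\theta/2$. By Lemmas 1 and 2, each of its types $a$ satisfies $n_a(U)\ge i\theta/2$. At most $2/p$ types appear $\theta/2$ or more times in $U$. Summing over the shape, the type $a$ of the first node, and the other $\ell-1$ types bounds the number of checkpoints by
$$2^{\ell^2}(2/p)^{\ell-1}\sum_a\frac{2n_a(U)}{\theta}=2^{\ell^2}(2/p)^\ell.\qquad∎$$

### 4.4 Incremental Algorithm

**Algorithm 1.** On the arrival of an event:

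1. Append the event to the current block.
2. If the block is complete, replace it by its level-0 summary.
3. While two stored segments are the halves of a segment of level at most $H$, compute the summary of that segment and delete the summaries of its halves.
4. Delete any level-$H$ segment that no longer meets the last $N$ positions.

Checkpoints are computed one episode at a time. Only episodes over types present in the two old summaries need be examined, since $G$ vanishes for all others. Positions are kept modulo a power of two between $8N$ and $16N$.

**Theorem 1 (Frequency estimation).** *There are deterministic one-pass algorithms that return, for every episode $\alpha$ and window $W$, an estimate of $f=f(\alpha,W)$ with the following guarantees.*

*(a) For any $\eta\in(0,1]$, the error is at most $\eta f+\epsilon N$, using $O\big(\ell^2(\eta\epsilon)^{-1}\log^5N\big)$ words.*

*(b) The error is at most $\epsilon N$, using $O_\ell\big(\epsilon^{-2\ell/(\ell+1)}\log^7N\big)$ words.*

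*Proof.* Algorithm 1 holds at most one segment at each level below $H$. It holds at most three at level $H$, because $N<2^{H+1}b$. These segments are disjoint and have total length at most $4N$. Together with the current block they cover the last $N$ positions. Their samples occupy $O(n^2b)$ words.

Split $W$ into its part $W_0$ in the current block and the remainder $W'$. By Lemmas 1 and 2,
$$|f(W)-f(W_0)-c(W')|\le1+N/b+2\log b\le4N/b\le4\xi N. \tag{5}$$
We compute $f(W_0)$ exactly and add an estimate of $c(W\cap U)$ for each stored segment $U$.

For (a), omit the checkpoints, take $\xi=\epsilon/12$, and use $\hat c_U$. By Lemma 4 and (5), the error is at most
$$4\xi N+\eta(f+4\xi N)+4\xi N\le\eta f+\epsilon N.$$
The memory bound follows from (1) and $L=O(\ell^2n)$.

For (b), use the parameters (3), and estimate $c(W\cap U)$ by a difference of two values of $\hat F_U$. By Lemma 5 and (5), the error is at most $4\xi N+32n\xi N\le\epsilon N$. Samples and checkpoints together occupy
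$$O_\ell\big(n^7p/\epsilon^2+np^{-\ell}\big)$$
words. Choose $p=\epsilon^{2/(\ell+1)}$. ∎

**Corollary 1.** *Problem 1 can be solved deterministically in one pass with $O_\ell(\epsilon^{-2\ell/(\ell+1)}\log^7N)$ words, for all $k$ simultaneously. Problem 2 can be solved deterministically in one pass with $O_\ell(\min\{\phi/\epsilon^2,\epsilon^{-2\ell/(\ell+1)}\}\log^7N)$ words, and in two passes with $O_\ell(\phi^{-\ell})$ words.*

*Proof.* Apply Theorem 1(b) with error $\epsilon N/2$, replacing negative estimates by zero. Listing episodes by decreasing estimate solves Problem 1. Reporting those with estimate at least $(\phi-\epsilon/2)N$ solves Problem 2. The same reporting rule works with Theorem 1(a), using additive error $\epsilon N/4$ and $\eta=\epsilon/(4\phi)$. An episode has estimate zero unless all its types are present in memory, so the output can be produced by repeated enumeration.

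With two passes, first use the Misra–Gries algorithm [5] to find $O(1/\phi)$ types that include every type appearing at least $\phi N$ times. Then count every episode over these types exactly, restarting after each completed occurrence. It suffices to remember which pairs (nodes matched, nodes matched at the current time stamp) arise from partial occurrences. This takes $O_\ell(1)$ bits per episode in addition to its counter. ∎

**Remark 1.** The proof of Theorem 1 is unchanged if occurrences must also satisfy expiry-time or inter-event gap constraints. With $S$ words of memory, the processing time per event is $S^{O(\ell)}$.

## 5 Results

We now show that these bounds are optimal up to logarithmic factors. We first construct hard streams, then prove the lower bounds, and finally examine the effect of the parameters.

### 5.1 Hard Streams

Take an ordered alphabet $A$ that is a disjoint union $A_1\cup\dots\cup A_\ell$, with $|A_1|=d$ and $|A_2|=\dots=|A_\ell|=d'\le d$. Assume $D=|A|\le1/\epsilon$. Let $\mathcal T$ be the family of sets containing exactly one type from each part. With $R=(d')^{\ell-1}$, we have $|\mathcal T|=dR$.

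For $u\in\{\pm1\}^A$, write $u_T=\prod_{a\in T}u_a$. Set
$$z=\sqrt{2\ln(1000\,\epsilon^{-2\ell-1})},\qquad K=2^{\ell+4}z.$$

We use two standard facts. By Carathéodory's theorem, the expectations of $q$ functions under a distribution on a finite set are matched by a distribution with at most $q+1$ atoms. By Hoeffding's inequality, for independent uniform signs $s_i$,
$$\Pr\Big[\big|\textstyle\sum_i s_ia_i\big|>z\,\|a\|_2\Big]\le 2e^{-z^2/2}\le\frac1{500D^{2\ell+1}}. \tag{6}$$

The first step stores one bit in the moment of each $T\in\mathcal T$, while keeping all other moments of order at most $\ell$ small.

**Lemma 6.** *Let $0<\gamma\le1/(K\sqrt R)$ and $x\in\{0,1\}^{\mathcal T}$. Choose $s\in\{\pm1\}^{\mathcal T}$ uniformly, and interpret $s_Tx_T$ as zero for $T\notin\mathcal T$. With probability at least $0.99$, there is a distribution $\mu_x$ on $\{\pm1\}^A$ such that*
$$|\mathbb E_{\mu_x}u_T-\gamma s_Tx_T|\le2^{-\ell-4}\gamma\qquad\text{whenever }1\le|T|\le\ell.$$

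*Proof.* Choose a distribution $\nu$ of $v\in\{\pm1\}^{A\setminus A_1}$, with at most $D^{2\ell}$ atoms, that has the same moments of order at most $2\ell$ as the uniform distribution. The functions $v_Q$ with $|Q|\le\ell$ are orthonormal under $\nu$.

Let $\beta$ range over the $R$ sets containing one type from each of $A_2,\dots,A_\ell$. For $a\in A_1$, define
$$\psi_a(v)=\gamma\sum_\beta s_{\{a\}\cup\beta}\,x_{\{a\}\cup\beta}\,v_\beta.$$
Its coefficient vector has norm at most $1/K$, so $\mathbb E_\nu\psi_a^2\le K^{-2}$. For each $a$ and each atom $v$, the probability over $s$ that $|\psi_a(v)|>1$ is at most the bound in (6).

When all these values lie in $[-1,1]$, define $\mu_x$ as follows. Draw the coordinates outside $A_1$ as $v\sim\nu$. Given $v$, draw the signs $u_a$ for $a\in A_1$ independently, with means $\psi_a(v)$. For $T=J\cup Q$ with $J\subseteq A_1$ and $Q\subseteq A\setminus A_1$, the moment of $T$ is then
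$$Y_T=\mathbb E_\nu\Big[v_Q\prod_{a\in J}\psi_a(v)\Big].$$
If $|J|\le1$, orthonormality gives $Y_T=\gamma s_Tx_T$ exactly.

If $|J|\ge2$, fix $a\in J$ and put $\Gamma=v_Q\prod_{a'\in J\setminus\{a\}}\psi_{a'}$. Condition on the signs that define these other factors, and suppose the factors are bounded by 1 on the support of $\nu$. Then $\mathbb E_\nu\Gamma^2\le K^{-2}$, and
$$Y_T=\gamma\sum_\beta s_{\{a\}\cup\beta}\,x_{\{a\}\cup\beta}\,\mathbb E_\nu[v_\beta\Gamma].$$
The displayed signs are still independent and uniform. By Bessel's inequality, their coefficient vector has norm at most $\gamma/K$. Hence (6) bounds the conditional probability that $|Y_T|>z\gamma/K=2^{-\ell-4}\gamma$.

There are at most $D^{2\ell+1}+D^\ell$ bad events in all, so a union bound completes the proof. ∎

Next we turn a distribution into a batch. All events below receive distinct, increasing time stamps. Call an episode *aligned* if its types are distinct and $i<_\alpha j$ implies $g(i)<g(j)$. Every partial order has a linear extension, so every $\ell$-element subset of $A$ is the type set of an aligned episode of each permitted shape.

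**Lemma 7.** *For each episode $\alpha$ with type set $T\subseteq A$, there is a function $r_\alpha:\{\pm1\}^A\to[0,2]$, depending only on the coordinates in $T$, with the following properties.*

*(i) If $|T|<\ell$, then $r_\alpha\le1$. If $|T|=\ell$, then $r_\alpha(u)\le1+\prod_{a\in T}\frac{1+u_a}2$, with equality when $\alpha$ is aligned.*

*(ii) For every distribution $\mu$ and real $M>0$, there is a batch of at most $2DM$ events in which every such episode has frequency within $6D^\ell$ of $M\,\mathbb E_\mu r_\alpha$.*

*Proof.* Let the word $w_u$ list $\{a:u_a=1\}$ in increasing order and then list all of $A$ in increasing order. Lemma 1 gives
$$i f(w_u^j)\le f(w_u^{ij})\le i\big(f(w_u^j)+1\big).$$
The limit $r_\alpha(u)=\lim_j f(w_u^j)/j$ exists by superadditivity, and it therefore satisfies
$$f(w_u^j)\le j\,r_\alpha(u)\le f(w_u^j)+1. \tag{7}$$
Events with types outside $T$ do not affect $f$, so $r_\alpha$ depends only on the coordinates in $T$.

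Type $a$ appears twice in $w_u$ if $u_a=1$, and once otherwise. Lemma 1 thus gives $r_\alpha\le2$ and the upper bounds in (i). An aligned episode occurs in every increasing list that contains $T$, which gives equality.

For (ii), replace $\mu$ by a distribution $\mu'$ with at most $2D^\ell$ atoms and the same moments of order at most $\ell$. This preserves every $\mathbb E r_\alpha$. Concatenate the words $w_u^{\lfloor M\mu'(u)\rfloor}$ over the atoms $u$. By (7), each piece has frequency between $M\mu'(u)r_\alpha(u)-3$ and $M\mu'(u)r_\alpha(u)$. Each junction adds 0 or 1. ∎

We now build a window whose first half encodes $x$ and whose second half encodes another vector $y$. Both signals fade linearly towards the middle of the window, so frequencies change slowly.

Assume
$$4\epsilon\le\phi\le\frac1{4\ell},\qquad m\ge2,\qquad N\ge m^2\epsilon^{-\ell-1},\qquad|\mathcal E|\ge1/\epsilon. \tag{8}$$
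Put
$$d=\Big\lfloor\frac1{4\ell\phi}\Big\rfloor,\qquad R_0=\Big(\frac{\phi}{50\cdot2^\ell K\epsilon}\Big)^2,\qquad\omega_j=\frac{|2j-m-1|}m\quad(1\le j\le m).$$
Then $D\le\ell d\le1/(4\phi)$, and so $14D^\ell\le\epsilon^{-\ell}\le\epsilon N/m^2$.

The sums of $\omega_j$ over $j\le m/2$ and over $j>m/2$ both equal $\Lambda=\lfloor m^2/4\rfloor/m\ge m/5$. Within either half, consecutive weights differ by $2/m$. The two weights on either side of the division sum to $2/m$.

Call $T\in\mathcal T$ *marked* if $s_T=x_T=y_T=1$.

**Lemma 8.** *Assume (8) and $R\le R_0$. Set*
$$M=\frac{(\phi-7\epsilon)N}{m(1+2^{-\ell})},\qquad\gamma=\frac{2^{\ell+2}\epsilon N}{M\Lambda}.$$
*Then $0<\gamma\le1/(K\sqrt R)$. Suppose the distributions $\mu_x,\mu_y$ of Lemma 6 exist for the same $s$. There is a window of $m$ batches and at most $N/2$ events, whose first $\lfloor m/2\rfloor$ batches depend only on $(x,s)$ and whose other batches depend only on $(y,s)$, such that:*

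1. *aligned episodes with a marked type set have frequency at least $\phi N$;*
2. *episodes whose type set is not marked have frequency at most $(\phi-2\epsilon)N$;*
3. *the rate of change is at most $4^{\ell+4}\epsilon N/m^2$.*

*Proof.* Since $R_0\ge1$, we have $\phi\ge14\epsilon$. Thus $M\Lambda\ge2\phi N/25$, and
$$\gamma\le50\cdot2^\ell\epsilon/\phi=1/(K\sqrt{R_0})\le1/(K\sqrt R).$$

Let $\mu_*$ be the uniform distribution. For $j\le m/2$, obtain batch $j$ by applying Lemma 7(ii) to $\omega_j\mu_x+(1-\omega_j)\mu_*$. For $j>m/2$, use $\mu_y$ in place of $\mu_x$. The total length is at most $2DMm\le N/2$.

For $|T|=\ell$, expanding the product and applying Lemma 6 gives
$$\mathbb E_{\mu_x}\prod_{a\in T}\frac{1+u_a}2=2^{-\ell}\big(1+\gamma s_Tx_T\pm\gamma/16\big),$$
where $\pm\delta$ denotes a quantity of absolute value at most $\delta$. Sum over the batches, allowing one extra occurrence at each batch boundary. An aligned episode with type set $T$ has window frequency
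$$
\begin{aligned}
&mM(1+2^{-\ell})+2^{-\ell}\gamma M\Lambda\big(s_T(x_T+y_T)\pm\tfrac18\big)\pm7mD^\ell\\
&\qquad=(\phi-7\epsilon)N+4\epsilon N\,s_T(x_T+y_T)\pm\epsilon N.
\end{aligned}
$$
By Lemma 7(i), the upper bound in this expression holds for every episode with type set $T$. An episode with a repeated type has frequency at most $mM+7mD^\ell\le(\phi-6\epsilon)N$. An episode with a type outside $A$ has frequency zero. This proves properties 1 and 2.

The multilinear expansion of any $r_\alpha$ has at most $2^\ell$ terms, with coefficients of absolute value at most 2. The moments of $\mu_x$ of orders $1,\dots,\ell$ have absolute value at most $2\gamma$. Hence
$$|\mathbb E_{\mu_x}r_\alpha-\mathbb E_{\mu_*}r_\alpha|\le2^{\ell+2}\gamma,$$
and likewise for $\mu_y$. Frequencies in consecutive batches therefore differ by at most
$$\frac2m\,2^{\ell+2}\gamma M+12D^\ell\le(160\cdot4^\ell+1)\frac{\epsilon N}{m^2}.$$
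This proves property 3. ∎

### 5.2 Lower Bounds

We use two results on communication with public randomness.

- *Disjointness* [17]. Deciding whether Alice's $x\in\{0,1\}^q$ and Bob's $y\in\{0,1\}^q$ share a 1, with success probability $2/3$, takes $\Omega(q)$ bits in any number of rounds.
- *Indexing* [18]. If one message from Alice lets Bob recover any chosen bit of $x\in\{0,1\}^q$ with a fixed success probability above $1/2$, then the message has $\Omega(q)$ bits.

**Theorem 2 (Memory lower bounds).** *Assume (8), with $\epsilon$ sufficiently small in terms of $\ell$. Consider a randomized $P$-pass algorithm for windows of $m$ batches that carries $S\ge1$ bits between batches.*

*(a) If it solves Problem 1, even for $k=1$, then $PS=\Omega_\ell\big(\epsilon^{-2\ell/(\ell+1)}/\log\frac1\epsilon\big)$.*

*(b) If it solves Problem 2, then $PS=\Omega_\ell\big(\min\{\phi/\epsilon^2,\phi^{-\ell}\}/\log\frac1\epsilon\big)$.*

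*(c) If it solves Problem 2 and $P=1$, then $S=\Omega_\ell\big(\min\{\phi/\epsilon^2,\epsilon^{-2\ell/(\ell+1)}\}/\log\frac1\epsilon\big)$.*

*Parts (a) and (b) hold even if the rate of change is promised to be at most $4^{\ell+4}\epsilon N/m^2$.*

*Proof.* We prove (b) first, in two cases.

*Case (i): $R_0\ge1$.* Choose $d'=\min\{d,\lfloor R_0^{1/(\ell-1)}\rfloor\}$. Then $R\le R_0$ and
$$|\mathcal T|=\Omega_\ell\Big(\min\Big\{\phi^{-\ell},\frac{\phi}{\epsilon^2\log(1/\epsilon)}\Big\}\Big). \tag{9}$$

Given a disjointness instance $x,y\in\{0,1\}^{\mathcal T}$, Alice and Bob draw $s$ publicly and build their halves of the window in Lemma 8. They answer "disjoint" if either distribution fails to exist. Otherwise they simulate the algorithm, exchanging at most $2PS$ bits.

Bob examines the first episode output, if there is one. If its type set $T$ lies in $\mathcal T$ and $y_T=1$, he sends $T$ to Alice, who declares an intersection if $x_T=1$. In all other cases they answer "disjoint".

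This protocol never errs on disjoint inputs. On intersecting inputs, with probability at least $1/2-0.02$, both distributions exist and some set is marked. By Lemma 8, every correct output then begins with an episode whose type set is marked. The protocol thus succeeds with probability at least $0.32$, and three repetitions raise this above $2/3$. Hence $PS+\log|\mathcal T|=\Omega(|\mathcal T|)$. Since $PS\ge1$, this gives $PS=\Omega(|\mathcal T|)$.

*Case (ii): $R_0<1$.* Now $\phi/\epsilon^2=O_\ell(d\log(1/\epsilon))$, so it suffices to prove $PS=\Omega(d)$. Let $x,y\in\{0,1\}^d$. For $j\le m/2$, batch $j$ contains, for $a=1,\dots,d$ in turn, a run of
$$\ell\,\Big\lceil\frac{(\phi-4\epsilon)N}m+\frac{2\epsilon N\omega_jx_a}\Lambda\Big\rceil$$
events of type $a$. Later batches use $y_a$ in place of $x_a$. The total length is at most $\ell d(\phi N+m)\le N$.

An episode with all nodes labelled $a$ has frequency at least $\phi N$ if $x_a=y_a=1$. Otherwise its frequency is at most $(\phi-2\epsilon)N+m<(\phi-\epsilon)N$. An episode with two different types has frequency at most 1 in each batch, and at most $2m<(\phi-\epsilon)N$ in the window. The rate of change is at most $20\epsilon N/m^2+1$, which is within the promise. A correct output is nonempty exactly when $x$ and $y$ intersect. This proves (b).

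For (a), use the construction of Case (i) with $\phi$ replaced by $p=\epsilon^{2/(\ell+1)}$. For small $\epsilon$, this value satisfies (8) and gives $R_0\ge1$. If some set is marked, a correct top-1 answer has frequency at least $(p-\epsilon)N$, so its type set is marked. The same protocol therefore applies. Since $p^{-\ell}=p/\epsilon^2=\epsilon^{-2\ell/(\ell+1)}$, (9) gives (a).

For (c), the case $\phi\le p$ follows from (b). Suppose $\phi>p$, and again use the construction with parameter $p$. Alice holds $x$, and Bob holds an index $T\in\mathcal T$. He takes $y$ to be the indicator of $T$. He also appends to the last batch $\lceil(\phi-p)N\rceil$ copies of the increasing list of $T$. The window has at most $N/2+\ell\phi N\le N$ events.

Fix an aligned episode with type set $T$. By Lemmas 1 and 8, its frequency is at least $\phi N$ if $T$ is marked. Otherwise it is at most $(\phi-2\epsilon)N+2<(\phi-\epsilon)N$.

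Alice sends the memory states for both $s$ and $-s$. Bob continues the run in which the sign at $T$ is $+1$, and checks whether this episode is reported. All four distributions involved exist with probability at least $0.96$, so he recovers $x_T$ with probability at least $0.64$. The indexing bound and (9) give (c). ∎

### 5.3 Effect of Parameters

Corollary 1 and Theorem 2 together give our main result.

**Theorem 3 (Space complexity of episode discovery).** *Fix $\ell\ge2$ and any nonempty set of shapes. Assume (8), with $\epsilon$ sufficiently small. Up to the word length and factors polylogarithmic in $N$, the memory required is as follows, for deterministic and randomized algorithms alike.*

| Task | One pass | Any constant number $P\ge2$ of passes |
|---|---|---|
| Top-$k$ | $\epsilon^{-2\ell/(\ell+1)}$ | $\epsilon^{-2\ell/(\ell+1)}$ |
| Threshold $\phi\le\epsilon^{2/(\ell+1)}$ | $\phi/\epsilon^2$ | $\phi/\epsilon^2$ |
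| Threshold $\phi\ge\epsilon^{2/(\ell+1)}$ | $\epsilon^{-2\ell/(\ell+1)}$ | $\phi^{-\ell}$ |

The dependence on the rate of change is abrupt.

**Corollary 2.** *Under the same assumptions, consider top-$k$ mining over the last $m$ batches, with the batchwise convention and a promised rate of change $\Delta$.*

1. *If $\Delta\le\epsilon N/m^2$, nothing need be carried between batches.*
2. *If $\Delta\ge4^{\ell+4}\epsilon N/m^2$, the promise does not reduce the memory in Theorem 3.*

*Proof.* The window frequency of an episode differs from $m$ times its frequency in the latest batch by at most $\Delta m(m-1)/2$. In the first case this is at most $\epsilon N/2$, so ranking episodes by the latest batch solves Problem 1. The second case is Theorem 2(a). ∎

## 6 Related work

Episodes were introduced by Mannila, Toivonen and Verkamo [2]. Laxman, Sastry and Unnikrishnan [3] count non-overlapped occurrences with automata, and Li et al. [4] give one-pass counting under time constraints. These counting methods keep separate state for each candidate episode.

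The closest work is that of Patnaik et al. [1], from which we take the batch model and the maximum rate of change. Their exact algorithm tracks all episodes within $2(m-1)\Delta$ of the $k$-th largest batch frequency. Their faster variants have guarantees that depend on top-$k$ separation. To our knowledge, no matching space bounds for episode discovery were previously known for any $\ell\ge2$.

For single items, the basic algorithms are those of Misra and Gries [5] and Manku and Motwani [6]. Arasu and Manku [7] and Lee and Ting [8] treat sliding windows. Recording the positions at which a count passes evenly spaced values, as our checkpoints do, is an idea used in [8]. The use of disjointness to prove lower bounds for the most frequent item goes back to Alon, Matias and Szegedy [19].

Liberty, Mitzenmacher, Thaler and Ullman [9] prove that row sampling is essentially optimal for itemset sketches in many parameter ranges; see also [10]. For $d$ attributes and error $\delta$ as a fraction of the rows, they compare a sample of size about $d/\delta^2$ with a table of all answers. Our expressions $\phi/\epsilon^2$ and $\phi^{-\ell}$ are the counterparts of these two costs. Itemset frequency is already a sum over rows, whereas episodes need the decomposition of Lemma 2. Their lower bounds concern sketches that answer frequency queries. Theorem 2(a) applies to naming a single episode, with several passes and slowly changing frequencies.

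Campagna and Pagh [14] discuss why sampling events does not directly estimate pattern counts in a sequence. Cohen Sidon and Ron [15] estimate the number of role-disjoint copies of a subsequence from samples; that measure permits occurrences to interleave. Cabello and Pérez-Lantero [16] sample from a segment tree to estimate the largest disjoint subfamily of one explicitly streamed family of intervals. In our setting each episode defines its own implicit family, and one sample must serve them all.

Deterministic halving with repeated merging is due to Matoušek [11]. It was adapted to streams by Bagchi et al. [12] and to itemsets by Brönnimann et al. [13]. Lemmas 3 and 4 apply this established technique to credits.

## 7 Conclusions

We have determined, up to logarithmic factors, the memory needed to discover frequent episodes in an event stream. Non-overlapped frequency is close to a sum of local credits, and this allows one deterministic summary to serve all $\ell$-node episodes and all windows. Its size $\epsilon^{-2\ell/(\ell+1)}$ is needed even to name one nearly most frequent episode in a slowly changing stream.

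Two questions remain. We have not determined the exact logarithmic factors. Also, the update procedure enumerates episodes over the stored types, and we have not evaluated it experimentally. It would be useful to attain the same memory with polylogarithmic time per event.
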